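\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\def\1{\mathbf{1}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Exponential Moments and Exact Tail Rates of some Multivariate Count Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove that the multivariate INGARCH process has exponential moments under its stationarity condition alone, whatever the dependence between its components. This answers a question of \citet{DT}. We then find the order of the tail of each component and, for every copula, the exact exponential decay rate. For the log-linear model the answer is negative. Under a mild assumption on the copula, we identify its Weibull tail exponents and obtain a necessary and sufficient condition for exponential moments.
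\end{abstract}

\section{Introduction}
The INGARCH model \citep{Ferland,Fok} and its log-linear version \citep{FT} are two standard observation-driven models for counts. \citet{DFT} extended them to vectors of counts by linking the waiting times of several Poisson processes with a copula. \citet{DT} studied these extensions through a vector contraction condition for random maps. For the linear model with coefficient matrices $A_j,B_j$, they showed that the spectral radius condition $\rho(\sum_j(A_j+B_j))<1$ gives a stationary solution with all polynomial moments. They obtained exponential moments, in both models, only under stronger conditions on matrix norms. In the third note after their Theorem 4, they ask whether the spectral radius condition is enough for the linear model.

More is known when the Poisson processes are independent, since the linear model is then a branching process with immigration. Polynomial moments of such processes are studied by \citet{KW}. The closest work is that of \citet{Leb1,Leb2}, who obtains exponential moments for multitype Poisson branching processes and Hawkes processes under a spectral radius condition, and studies where their Laplace transforms are finite. We therefore do not regard the existence of exponential moments as new in the independent case. With a general copula, the branching property and the resulting recursions for Laplace transforms are lost. For the log-linear model, polynomial moments of the intensity are given by \citet{DFT} and, in dimension one and under a weaker condition, by \citet{SDR}. We know of no exact tail rate for the copula model, and of no necessary condition for exponential moments of a stationary log-linear model.

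We answer the question of \citet{DT} and then determine the tails themselves. In the linear model, a component that is influenced by a feedback loop has an exponential tail. Its rate solves a variational problem and depends on the copula. The other components have tails of the form $\exp(-x\log\cdots\log x+O(x))$. In the log-linear model, with coefficients of arbitrary signs, the tails have the form $\exp(-x^{1/\kappa_i+o(1)})$, and exponential moments exist if and only if an explicit matrix has row sums at most one. The idea of describing a stationary tail by a cheapest path is due to \citet{FW}; see \citet{Kifer} for discrete time. We give direct proofs, because our cost function is singular at the origin, where all the paths start.

Section \ref{GEN} gives a criterion for exponential moments of general autoregressions. Section \ref{MOD} contains our main results, Theorem \ref{LIN} for the linear model and Theorem \ref{LOG} for the log-linear one. Four technical lemmas are proved in the Appendix.

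\section{General result}\label{GEN}
We write $|\cdot|$ for the $\ell_1$-norm and $|\cdot|_\infty$ for the supremum norm, and likewise for the associated operator norms. For a vector or a matrix, $|\cdot|_{vec}$ is the entrywise absolute value. The order $\preceq$, the maximum $\vee$ and the positive part are also entrywise, and $\1=(1,\ldots,1)'$. The letter $C$ denotes constants whose value may change from line to line.

Let $E$ be a closed subset of $\R^k$, let $(\epsilon_t)_{t\in\Z}$ be i.i.d., and set $\mathcal F_t=\sigma(\epsilon_s:s\le t)$. For a measurable $E$-valued map $F$, consider
\begin{equation}\label{rec}
X_t=F(X_{t-1},\ldots,X_{t-q},\epsilon_t),\quad t\in\Z.
\end{equation}
We use three assumptions.
\begin{description}
\item[A1] $\E|F(x,\epsilon_0)|<\infty$ for all $x\in E^q$.
\item[A2] There are nonnegative matrices $A_1,\ldots,A_q$ with $\rho(\sum_iA_i)<1$ such that, for $x,\tilde x\in E^q$,
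$$\E|F(x,\epsilon_0)-F(\tilde x,\epsilon_0)|_{vec}\preceq\sum_{i=1}^qA_i|x_i-\tilde x_i|_{vec}.$$
\item[B] Let $\xi(x)=F(x,\epsilon_0)-\E F(x,\epsilon_0)$. For every $\eta>0$ there are $\delta_0,b>0$ such that
$$\log\E\exp(\delta_0|\xi(x)|)\le\delta_0(b+\eta|x|),\quad x\in E^q.$$
\end{description}
By Theorem 2 of \citet{DT}, under {\bf A1-A2} equation (\ref{rec}) has a unique stationary, integrable and $(\mathcal F_t)$-adapted solution $(X_t)$.

\begin{theo}\label{GT}
Under {\bf A1}, {\bf A2} and {\bf B}, there exist $\delta,K>0$ such that, for every summable sequence $(w_t)_{t\in\Z}$ in $[0,\delta]$,
$$\E\exp\Big(\sum_tw_t|X_t|\Big)\le\exp\Big(K\sum_tw_t\Big).$$
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item The moment part of Theorem 2 in \citet{DT} requires a drift function and a second spectral radius condition. Assumption {\bf B} involves only the centred one-step noise. It holds if, for some $\sigma,\theta_0>0$,
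\begin{equation}\label{subg}
\log\E\exp(\theta\xi_j(x))\le\sigma\theta^2(1+|x|),\quad|\theta|\le\theta_0,\ 1\le j\le k,\ x\in E^q.
\end{equation}
Indeed, H\"older's inequality then gives $\E\exp(\delta_0|\xi(x)|)\le2\exp(\sigma k^2\delta_0^2(1+|x|))$ for $k\delta_0\le\theta_0$.
\item In a multivariate GINAR$(q)$ process, $\xi_j(x)$ is a sum of $1+|x|$ independent centred variables. Thus (\ref{subg}) holds whenever the immigration and the counting variables have exponential moments.
\end{enumerate}

\paragraph{Proof of Theorem \ref{GT}}
Choose $\eta>0$ so that the matrices $D_i=A_i+\eta\1\1'$ have a sum $D$ with $\rho(D)<1$, and take $\delta_0,b$ from {\bf B}. By {\bf A1-A2}, $|\E F(x,\epsilon_0)|_{vec}\preceq C\1+\sum_iA_i|x_i|_{vec}$. For $u\in[0,\delta_0]^k$, Jensen's inequality gives $\log\E\exp(|u|_\infty|\xi(x)|)\le u'\1\,(b+\eta|x|)$. Hence, for some $c>0$,
\begin{equation}\label{one}
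\log\E\exp\big(u'|F(x,\epsilon_0)|_{vec}\big)\le u'\Big(c\1+\sum_iD_i|x_i|_{vec}\Big),\quad u\in[0,\delta_0]^k.
\end{equation}
Set $v=(\mathrm{Id}-D')^{-1}\1$ and $\delta=\delta_0/|v|_\infty$. By monotone convergence we may assume that $(w_t)$ has finite support. Let $u_t=0$ to the right of this support, and define backwards $u_t=w_t\1+\sum_iD_i'u_{t+i}$. Since $v=\1+D'v$, backward induction gives $u_t\preceq\delta v$ and $\sum_{s\ge t}u_s\preceq(\sum_sw_s)v$. By (\ref{one}) and successive conditioning,
$$\E\exp\Big(\sum_{t>-n}u_t'\Big[|X_t|_{vec}-c\1-\sum_iD_i|X_{t-i}|_{vec}\Big]\Big)\le1.$$
The exponent equals $\sum_{t>-n}(w_t|X_t|-c|u_t|)-R_n$, where $0\le R_n\le\sum_{-n-q<t\le-n}u_t'|X_t|_{vec}$. As $u_t\to0$ when $t\to-\infty$, we have $R_n\to0$ in probability. Fatou's lemma gives the result with $K=c|v|$. $\square$

\section{Multivariate count autoregressions}\label{MOD}
\subsection{Notations}
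Let $N=(N_1,\ldots,N_p)$ be a vector of unit rate Poisson processes, and write $N_\lambda=(N_j(\lambda_j))_{1\le j\le p}$ for $\lambda\in\R_+^p$. The noises $\epsilon_t=N^{(t)}$ are i.i.d. copies of $N$. The dependence between $N_1,\ldots,N_p$ is arbitrary, unless we invoke one of the following assumptions. Let $\tau_{\ell,j}$ be the $\ell$th waiting time of $N_j$.
\begin{description}
\item[C1] The vectors $\tau_\ell=(\tau_{\ell,1},\ldots,\tau_{\ell,p})$, $\ell\ge1$, are i.i.d.
\item[C2] {\bf C1} holds, and the copula of $\tau_1$ has a density bounded below by $c_0\prod_j(u_j(1-u_j))^b$ for some $c_0>0$ and $b\ge0$.
\end{description}
Assumption {\bf C1} is the construction of \citet{DFT}, with no restriction on the copula. Assumption {\bf C2} holds for independent components. It also holds for every nonsingular Gaussian copula, because $e^{-w^2/2}\ge u(1-u)$ when $w$ is the standard normal quantile of order $u$.

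Both models below have an intercept $d\in\R^p$ and $p\times p$ matrices $A_j,B_j$. We always assume the stationarity condition of \citet{DT},
\begin{equation}\label{S}
\rho\Big(\sum_{j=1}^q\big(|A_j|_{vec}+|B_j|_{vec}\big)\Big)<1.
\end{equation}
Define a vector $\omega$ and matrices $\Psi_k$ by
$$\omega=\Big(\mathrm{Id}-\sum_jA_j\Big)^{-1}d,\qquad\sum_{k\ge1}\Psi_k\zeta^k=\Big(\mathrm{Id}-\sum_jA_j\zeta^j\Big)^{-1}\sum_jB_j\zeta^j.$$
For a sequence $y$ in $\R^p$, set $(\Psi y)_t=\sum_{k\ge1}\Psi_ky_{t-k}$.

We have $\Psi_k=P\Gamma^{k-1}Q$. Here $P=(\mathrm{Id},0,\ldots,0)$, the matrix $Q$ stacks $B_1,\ldots,B_q$, and $\Gamma$ has first block column $A_1,\ldots,A_q$, identity blocks just above the diagonal, and zeros elsewhere. The companion matrix of nonnegative matrices has spectral radius less than one if their sum does \citep[Lemma 2]{DT}. Applied to the transpose of $|\Gamma|_{vec}$, this gives $\rho(\Gamma)<1$. We fix $r\in(0,1)$ such that $|\Psi_k|\le Cr^k$.

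Finally, $\log_n$ and $\exp_n$ denote the $n$-fold iterates of $\log$ and $\exp$.

\subsection{Multivariate INGARCH model with linear intensity}
Here $d$, $A_j$ and $B_j$ are nonnegative, and
\begin{equation}\label{lin}
Y_t=N^{(t)}_{\lambda_t},\qquad\lambda_t=d+\sum_{j=1}^qA_j\lambda_{t-j}+\sum_{j=1}^qB_jY_{t-j}.
\end{equation}
Under (\ref{S}), the recursion for $X_t=(Y_t,\lambda_t)$ satisfies {\bf A1-A2} \citep[proof of Theorem 4]{DT}. We work with its stationary solution, for which $\lambda_t=\omega+(\Psi Y)_t$.

Draw an arrow $j\to i$ if $\Psi_k(i,j)>0$ for some $k$, loops being allowed. Let $h_i$ be the supremum of the lengths of the directed walks ending at $i$. Then $h_i=\infty$ if $i$ can be reached from a cycle, and $0\le h_i\le p-1$ otherwise. Set $\mathcal H=\{i:h_i=\infty\}$.

Under {\bf C1}, define for $\lambda,y,v\in\R_+^p$
$$L_y(v)=\int_0^\infty\log\E\exp\Big(-\sum_{j:\,y_j>s}v_j\tau_{1,j}\Big)ds,\qquad I(\lambda,y)=\sup_{v\in\R_+^p}\{-v'\lambda-L_y(v)\}.$$
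For a sequence $y=(y_t)_{t\le0}$ in $\R^p_+$ and for $u\in\R_+^p\setminus\{0\}$, let
$$J(y)=\sum_{t\le0}I\big((\Psi y)_t,y_t\big),\qquad\theta(u)=\inf\Big\{J(y):\ \sum_{t\le0}|y_t|<\infty,\ u'y_0\ge1\Big\}.$$

\begin{theo}\label{LIN}
Consider model (\ref{lin}) with $\rho(\sum_j(A_j+B_j))<1$. In points 2 to 4, assume also that the entries of $d$ are positive.
\begin{enumerate}
\item There exists $\delta>0$ such that $\E\exp(\delta|Y_0|+\delta|\lambda_0|)<\infty$.
\item If $h_i<\infty$, then $\log\P(Y_{0,i}\ge x)=-x\log_{h_i+1}x+O(x)$ as $x\to\infty$.
\item If $h_i=\infty$, there exist $c,C>0$ such that $e^{-Cx}\le\P(Y_{0,i}\ge x)\le e^{-cx}$ for large $x$.
\item Under {\bf C1}, for every $u\in\R_+^p\setminus\{0\}$,
$$\lim_{x\to\infty}\frac1x\log\P(u'Y_0\ge x)=-\theta(u).$$
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item Point 1 answers the question of \citet{DT}, whose Theorem 4 needs $\sum_j(|A_j|+|B_j|)<1$ or $|\sum_j(A_j+B_j)|_\infty<1$. Point 4 identifies the best exponent: $\E\exp(\delta|Y_0|)$ is finite for $\delta<\theta(\1)$ and infinite for $\delta>\theta(\1)$. We do not treat $\delta=\theta(\1)$. By points 1 to 3, $\theta(u)$ is positive, and it is finite exactly when $u_i>0$ for some $i\in\mathcal H$.
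\item The orders in points 2 and 3 do not depend on the copula, but the rate does, even for a single component. Take $p=2$, $q=1$, $d_1=d_2>0$, $A_1=0$ and $B_1=\beta\1\1'$ with $0<2\beta<1$. A univariate model with intensity $d+2\beta Y_{t-1}$ has a log-Laplace transform satisfying $\Lambda(\theta)=d(e^\theta-1)+\Lambda(2\beta(e^\theta-1))$. By iteration and points 1 and 3, its rate is the positive root $\theta_*$ of $\theta=2\beta(e^\theta-1)$. If $N_1=N_2$, then $Y_{t,1}$ is such a model and has rate $\theta_*$. If $N_1$ and $N_2$ are independent, then $Y_{t,1}+Y_{t,2}$ is such a model, and conditioning on the past shows that $Y_{t,1}$ has the larger rate $\log(2e^{\theta_*}-1)$.
\end{enumerate}

\paragraph{Proof of Theorem \ref{LIN}}
\begin{enumerate}
\item The nonzero coordinates of $\xi(x)$ have the form $N_j(\lambda_j)-\lambda_j$ with $\lambda_j\le C(1+|x|)$. Their log-Laplace transform is $\lambda_j(e^\theta-1-\theta)$, which is at most $\lambda_j\theta^2$ for $|\theta|\le1$. So (\ref{subg}) holds and Theorem \ref{GT} applies.

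\item Let $\Lambda_i(\theta)=\log\E e^{\theta Y_{0,i}}=\log\E\exp((e^\theta-1)\lambda_{0,i})$. We show by induction on $h=h_i$ that
$$\Lambda_i(\theta)\le\exp_{h+1}(\theta+C),\quad\theta\ge0.$$
If $h=0$, then $Y_{0,i}$ is Poisson with mean $\omega_i>0$ and the bound is clear. Let $h\ge1$ and $g=\sum_{k,j}\Psi_k(i,j)$. The variable $(\lambda_{0,i}-\omega_i)/g$ is a convex combination of variables $Y_{-k,j}$ with $j\to i$, and all these $j$ have $h_j\le h-1$. By convexity and stationarity,
$$\Lambda_i(\theta)\le\omega_ie^\theta+\max_{j\to i}\Lambda_j(ge^\theta)\le\omega_ie^\theta+\exp_h(ge^\theta+C)\le\exp_h\big((\omega_i+g+C)e^\theta\big).$$
This completes the induction. Markov's inequality with $\theta=\log_{h+1}x-C$ gives the upper bound.

For the lower bound we may take $x$ to be an integer. We again use induction, together with the inequality $\P(N_1(\lambda)\ge x)\ge e^{-\lambda}(\lambda/x)^x$, which settles the case $h=0$. For $h\ge1$, choose $j,k$ with $h_j=h-1$ and $\psi=\Psi_k(i,j)>0$, and set $y=x/\log_hx$. The induction hypothesis gives $\P(Y_{-k,j}\ge y)\ge e^{-Cx}$ for large $x$. On this event $\lambda_{0,i}\ge\psi y$. Hence
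$$\P(Y_{0,i}\ge x)\ge e^{-Cx}e^{-\psi y}(\psi/\log_hx)^x=\exp(-x\log_{h+1}x+O(x)).$$

\item The upper bound follows from point 1. The lower bound is Lemma \ref{start} for a singleton.

\item {\it Upper bound.} Fix $M>0$, and set $T=\lceil\sqrt x\rceil$ and $V=\sum_{k\ge1}r^k|Y_{-T-k}|$. Theorem \ref{GT} gives
\begin{equation}\label{tight}
\P\Big(V+\sum_{t=-T}^0|Y_t|>Mx\Big)\le\exp(-\delta Mx+O(\sqrt x)).
\end{equation}
Let $\mathcal Z_x$ be the set of sequences $(z_t)_{t\le0}$ in $\N^p$ that vanish for $t<-T$ and satisfy $\sum_t|z_t|\le Mx$ and $u'z_0\ge x$. It has at most $(Mx+1)^{p(T+1)}=e^{o(x)}$ elements. Let $z\in\mathcal Z_x$ and $-T\le t\le0$. If $V\le Mx$ and $Y_s=z_s$ for $-T\le s<t$, then
$$\lambda_t\preceq\bar\lambda_t(z):=\omega+(\Psi z)_t+CMxr^{t+T}\1.$$
By Lemma \ref{cramer} (1.) and successive conditioning,
$$\P(V\le Mx,\ Y_t=z_t\text{ for }-T\le t\le0)\le\exp\Big(-x\sum_{t=-T}^0I\big(\bar\lambda_t(z)/x,z_t/x\big)\Big).$$
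Let $c_x$ be the minimum of the last sum over $\mathcal Z_x$, with $\min\emptyset=\infty$.

We claim that $\liminf c_x\ge\theta(u)$. If the lower limit is finite, take $x_n\to\infty$ along which it is attained, and minimizers $z^{(n)}$. Along a subsequence, $z^{(n)}_t/x_n\to y_t$ for every $t$, with $\sum_t|y_t|\le M$ and $u'y_0\ge1$. By dominated convergence, $\bar\lambda_t(z^{(n)})/x_n\to(\Psi y)_t$ for each fixed $t$. As $I$ is nonnegative and lower semicontinuous, Fatou's lemma gives $\lim c_{x_n}\ge J(y)\ge\theta(u)$. Together with (\ref{tight}), this yields
$$\limsup_{x\to\infty}x^{-1}\log\P(u'Y_0\ge x)\le-\min(\theta(u),\delta M),$$
and we let $M\to\infty$.

{\it Lower bound.} Let $y$ be summable with $u'y_0\ge1$ and $J(y)<\infty$. By Lemma \ref{cramer} (1.), $(\Psi y)_{t,j}=0$ implies $y_{t,j}=0$. Induction on $h_j$ then shows that $y_{t,j}=0$ for all $t$ when $j\notin\mathcal H$.

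We first replace the remote past of $y$ by a block of fixed length $m=pq$. The powers of $\Gamma$ are bounded, and they lie in the span of $\mathrm{Id},\ldots,\Gamma^{m-1}$ by the Cayley--Hamilton theorem. They are therefore combinations of these matrices with bounded coefficients. Since the $\Psi_k$ are nonnegative, there is $C_0$ such that
\begin{equation}\label{dom}
\Psi_{n+k}\preceq C_0(\Psi_n+\cdots+\Psi_{n+m-1}),\quad n\ge1,\ k\ge0.
\end{equation}
Fix $T\geq 1$ and let $\eta_T=C_0\sum_{t<-T}|y_t|$. Set $\tilde y_t=y_t$ for $-T\le t\le0$, set $\tilde y_t=\eta_T\1_{\mathcal H}$ for $-T-m\le t<-T$, and set $\tilde y_t=0$ before. Here $\1_{\mathcal H}$ is the indicator vector of $\mathcal H$. Applying (\ref{dom}) with $n=t+T+1$ gives $(\Psi\tilde y)_t\succeq(\Psi y)_t$ for $-T\le t\le0$.

Fix $\varepsilon>0$, let $a_t=(1+\varepsilon)^{-t}$, and define $\Omega_t=\{Y_s\succeq xa_s\tilde y_s\text{ for all }s\le t\}$. By Lemma \ref{start} and stationarity,
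$$\P(\Omega_{-T-1})\ge\exp\big(-C(1+xa_{-T-m}\eta_T)\big),$$
where $C$ does not depend on $T$, $\varepsilon$ or $x$. For $-T\le t\le0$, we have $\lambda_t\succeq(1+\varepsilon)xa_t(\Psi y)_t$ on $\Omega_{t-1}$. Lemma \ref{cramer} (2.) then gives
$$\P(\Omega_t)\ge\P(\Omega_{t-1})\exp\big(-xa_tI((\Psi y)_t,y_t)-o(x)\big).$$
Since $u'Y_0\ge x$ on $\Omega_0$, we obtain
$$\liminf_{x\to\infty}x^{-1}\log\P(u'Y_0\ge x)\ge-(1+\varepsilon)^{T+m}\big(C\eta_T+J(y)\big).$$
We let $\varepsilon\to0$, then $T\to\infty$, and finally optimize over $y$. $\square$
\end{enumerate}

\subsection{Log-linear model}
Now $d$, $A_j$ and $B_j$ have entries of any sign. With $\exp$ and $\log$ acting on each coordinate, the model is
\begin{equation}\label{log}
Y_t=N^{(t)}_{\lambda_t},\quad\lambda_t=\exp(\mu_t),\quad\mu_t=d+\sum_{j=1}^qA_j\mu_{t-j}+\sum_{j=1}^qB_jZ_{t-j},\quad Z_t=\log(\1+Y_t).
\end{equation}
Under (\ref{S}), there is a unique stationary adapted solution with $(Z_t,\mu_t)$ integrable \citep[Theorem 5 and its proof]{DT}. It satisfies $\mu_t=\omega+(\Psi Z)_t$.

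For a sequence $z=(z_t)_{t\le0}$, write $\|z\|=\sup_t|z_t|_\infty$. We call a bounded sequence in $\R_+^p$ {\it $\varepsilon$-admissible} if
$$\big|z_{t,j}\vee1-(\Psi z)_{t,j}\vee1\big|\le\varepsilon,\quad t\le0,\ 1\le j\le p,$$
and {\it admissible} if this holds with $\varepsilon=0$. In an admissible sequence, $z_{t,j}$ is free in $[0,1]$ when $(\Psi z)_{t,j}\le1$, and it equals $(\Psi z)_{t,j}$ otherwise. Define
$$\kappa_i=\sup\{z_{0,i}:z\text{ admissible}\},\qquad G=\sum_{k\ge1}\Psi_k^+.$$

\begin{theo}\label{LOG}
Consider model (\ref{log}) under condition (\ref{S}).
\begin{enumerate}
\item We have $\1\preceq\kappa\preceq\bar\kappa$, where $\bar\kappa$ is the unique solution of $\bar\kappa=\1\vee G\bar\kappa$. If all the $\Psi_k$ are nonnegative, then $\kappa=\bar\kappa$. In every case, $\kappa=\1$ if and only if $|G|_\infty\le1$.
\item There exists $\delta>0$ such that $\E\exp(\delta Y_{0,i}^{1/\kappa_i})<\infty$ for $1\le i\le p$.
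\item Under {\bf C2}, these exponents are exact:
$$\lim_{x\to\infty}\frac{\log(-\log\P(Y_{0,i}\ge x))}{\log x}=\frac1{\kappa_i}.$$
\item If $|G|_\infty\le1$, then $|Y_0|$ and $|\lambda_0|$ have an exponential moment. If $|G|_\infty>1$ and {\bf C2} holds, neither has one.
\end{enumerate}
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item The sufficient condition $|\sum_j(|A_j|_{vec}+|B_j|_{vec})|_\infty<1$ of \citet[Theorem 5]{DT} implies $|G|_\infty<1$. To see the difference, take $q=1$, $A_1=0$ and $B_1=\left(\begin{smallmatrix}\alpha&\beta\\0&\alpha\end{smallmatrix}\right)$ with $0\le\alpha<1$. Condition (\ref{S}) holds for every real $\beta$. Their condition reads $\alpha+|\beta|<1$, whereas the exact one is $\alpha+\beta\le1$. If $\alpha+\beta>1$, then $\kappa_1=\beta/(1-\alpha)>1$. Thus stationarity does not imply exponential moments in this model.
\item Cancellations can make $\kappa$ smaller than $\bar\kappa$. If $\mu_{t,1}=0$, $\mu_{t,2}=\mu_{t,3}=2Z_{t-1,1}$ and $\mu_{t,4}=Z_{t-1,2}-Z_{t-1,3}$, then $\kappa_4=1$ and $\bar\kappa_4=2$.
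\item The lower bounds need some assumption on the copula. If $N_1=N_2$, $\mu_{t,1}=\mu_{t,2}=0$ and $\mu_{t,3}=2Z_{t-1,1}-2Z_{t-1,2}$, then $|G|_\infty=2$, but every component is Poisson with mean one.
\end{enumerate}

\paragraph{Proof of Theorem \ref{LOG}}
Let $\bar A=\sum_j|A_j|_{vec}$, $\bar B=\sum_j|B_j|_{vec}$ and $v=(\mathrm{Id}-\bar A-\bar B)^{-1}\1$. We have $\sum_k|\Psi_k|_{vec}\preceq(\mathrm{Id}-\bar A)^{-1}\bar B$ and $(\mathrm{Id}-\bar A)^{-1}\bar Bv=v-(\mathrm{Id}-\bar A)^{-1}\1\preceq v-\1$. Hence there is $\gamma<1$ with
\begin{equation}\label{contr}
Gv\preceq\sum_k|\Psi_k|_{vec}\,v\preceq\gamma v.
\end{equation}
\begin{enumerate}
\item By (\ref{contr}), the monotone map $w\mapsto\1\vee Gw$ is a contraction for the norm $\max_j|w_j|/v_j$. So $\bar\kappa$ exists and is unique. If $z$ is admissible, the vector $w=(\sup_tz_{t,j})_j$ satisfies $w\preceq\1\vee Gw$, and iteration gives $w\preceq\bar\kappa$. The sequence equal to $\1$ at time $0$ and to zero before is admissible, so $\kappa\succeq\1$. If the $\Psi_k$ are nonnegative, the constant sequence $\bar\kappa$ is admissible.

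If $|G|_\infty\le1$, then $\bar\kappa=\1$. Conversely, suppose that $(G\1)_i>1$. Let $z_{-k,j}=1$ if $1\le k\le n$ and $\Psi_k(i,j)>0$, and let all other entries be zero. For $n$ large, $(\Psi z)_{0,i}>1$. Let $t_0$ be the first time at which some coordinate of $(\Psi z)_t$ exceeds $1$. Keep $z_t$ for $t<t_0$, replace $z_{t_0}$ by $(\Psi z)_{t_0}^+$, and take $t_0$ as the time origin. The resulting sequence is admissible, which shows that $\kappa\ne\1$.

\item If $Y$ is Poisson with mean $\lambda$, then $\E e^Y\le e^{2\lambda}$ and $\E e^{-Y}\le e^{-\lambda/2}$. Therefore
\begin{equation}\label{pois}
\P(\lambda/2-a\le Y\le2\lambda+a)\ge1-2e^{-a},\quad a>0.
\end{equation}
For $a\ge1$, the ratio of $(1+Y)\vee a$ to $\lambda\vee a$ lies in $[1/4,4]$ on this event. Let $s\ge1$ and $s_t=s+|t|$. We apply (\ref{pois}) with $a=e^{s_t}$, conditionally on $\mathcal F_{t-1}$, and take a union bound. Outside an event of probability at most $C\exp(-e^s)$,
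\begin{equation}\label{good}
|Z_{t,j}\vee s_t-\mu_{t,j}\vee s_t|\le\log4,\quad t\le0,\ 1\le j\le p.
\end{equation}
Set $z_t=Z_t/s_t$. As $Z_0$ is integrable, $\|z\|<\infty$ a.s. by the Borel--Cantelli lemma. Since $s_{t-k}=s_t+k$,
$$\frac{\mu_t}{s_t}=(\Psi z)_t+\frac1{s_t}\Big(\omega+\sum_{k\ge1}k\Psi_kz_{t-k}\Big).$$
On the event (\ref{good}), $z$ is thus $\varepsilon$-admissible with $\varepsilon=C(1+\|z\|)/s$. Lemma \ref{shadow} gives $z_{t,j}\le\kappa_j+C(1+\|z\|)/s$ for all $t,j$. For $s$ above a deterministic threshold, this implies first $\|z\|\le C$, and then $Z_{0,i}\le\kappa_is+C$. Hence, for large $s$,
$$\P\big(Y_{0,i}>e^{\kappa_is+C}\big)\le C\exp(-e^s),$$
which proves the claim.

\item By point 2, the lower limit is at least $1/\kappa_i$. For the upper limit, we first reduce to sequences of finite support. Let $z$ be admissible and $\chi_t=(1-|t|/T)^+$. We have $(\chi_tz_{t,j})\vee1=(\chi_t(\Psi z)_{t,j})\vee1$ and $|\chi_t-\chi_{t-k}|\le k/T$. So $(\chi_tz_t)$ is $(C/T)$-admissible. By Lemma \ref{shadow}, $\kappa_i$ is therefore also the supremum of $z_{0,i}$ over admissible sequences of finite support.

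Fix such a sequence, with $z_t=0$ for $t\le-T$ and $z_{0,i}>0$. From now on, constants may depend on $z$ and $T$, but not on the large parameter $s$. Let $\Omega_{-T}=\{\sum_{k\ge0}r^k|Z_{-T-k}|\le M\}$, with $M$ chosen so that $\P(\Omega_{-T})\ge1/2$. We construct by induction decreasing events $\Omega_t\in\mathcal F_t$, $-T<t\le0$, such that
$$|Z_t-sz_t|\le C\text{ on }\Omega_t,\qquad\P(\Omega_t)\ge\exp(-Cse^s).$$
On $\Omega_{t-1}$, the earlier steps give $|\mu_t-s(\Psi z)_t|\le C$. Let $S=\{j:(\Psi z)_{t,j}\le1\}$ and
$$\Omega_t=\Omega_{t-1}\cap\big\{Y_{t,j}=\lfloor e^{sz_{t,j}}\rfloor,\ j\in S\big\}\cap\big\{\lambda_{t,j}/4\le Y_{t,j}\le3\lambda_{t,j},\ j\notin S\big\}.$$
For $j\notin S$ we have $z_{t,j}=(\Psi z)_{t,j}>1$, so that $|Z_t-sz_t|\le C$ on $\Omega_t$.

To bound $\P(\Omega_t)$, we condition on $\mathcal F_{t-1}$ and work on $\Omega_{t-1}$. For $j\in S$ we have $z_{t,j}\le1$ and $e^{-Cs}\le\lambda_{t,j}\le e^{s+C}$. By Lemma \ref{local} with $R=e^{s+C}$, the constraints on $S$ hold with probability at least $\exp(-Cse^s)$. By (\ref{pois}) with $a=\lambda_{t,j}/4$, the other constraints fail with probability at most $2\sum_{j\notin S}\exp(-e^{sz_{t,j}-C})$. This is negligible compared with $\exp(-Cse^s)$, because these $z_{t,j}$ exceed $1$. Subtracting the two bounds completes the induction.

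We have shown that $\P(Z_{0,i}\ge sz_{0,i}-C)\ge\exp(-Cse^s)$ for all large $s$. The upper limit is thus at most $1/z_{0,i}$, and we let $z_{0,i}$ tend to $\kappa_i$.

\item By H\"older's inequality, the norm of a random vector has an exponential moment if and only if each coordinate has one. Moreover, $\E e^{\delta Y_{0,i}}=\E\exp((e^\delta-1)\lambda_{0,i})$. The claim now follows from points 1 to 3. $\square$
\end{enumerate}

\section{Appendix}
The first lemma adapts the change of measure used in Cram\'er's theorem; see \citet{DZ}.

\begin{lem}\label{cramer}
Assume {\bf C1}.
\begin{enumerate}
\item The function $I$ is nonnegative and lower semicontinuous, and $I(x\lambda,xy)=xI(\lambda,y)$ for $x>0$. It is infinite if $\lambda_j=0<y_j$ for some $j$. For $y\in\N^p$, we have $\P(N_\lambda\succeq y)\le e^{-I(\lambda,y)}$.
\item For $\lambda,y\in\R^p_+$ and $\varepsilon>0$,
$$\liminf_{x\to\infty}x^{-1}\log\P(N_{(1+\varepsilon)x\lambda}\succeq xy)\ge-I(\lambda,y).$$
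\end{enumerate}
\end{lem}

\paragraph{Proof of Lemma \ref{cramer}}
Let $W(y)$ have coordinates $\sum_{\ell\le\lceil y_j\rceil}\tau_{\ell,j}$, so that $\{N_\lambda\succeq y\}=\{W(y)\preceq\lambda\}$.
\begin{enumerate}
\item We have $L_y(0)=0$, and $y\mapsto L_y(v)$ is continuous and positively homogeneous. This gives the first three properties. Taking $v$ equal to $a$ times the $j$th basis vector gives $I(\lambda,y)\ge y_j\log(1+a)-a\lambda_j$ for all $a>0$, hence the fourth. For $y\in\N^p$, independence of the $\tau_\ell$ gives $\log\E e^{-v'W(y)}=L_y(v)$, and the last claim is Markov's inequality.

\item We may assume that $y\ne0$ and $I(\lambda,y)<\infty$. Then $\eta=\frac\varepsilon2\min\{\lambda_j:y_j>0\}$ is positive. The function $v\mapsto-v'(\lambda+\eta\1)-L_y(v)$ is smooth near $\R_+^p$ and is at most $I(\lambda,y)-\eta|v|$ on $\R_+^p$. It thus attains its maximum over $\R_+^p$ at some point $v$. With $w=-\nabla L_y(v)$, the first order conditions read
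$$w\preceq\lambda+\eta\1,\qquad v'w=v'(\lambda+\eta\1).$$
We have $\log\E e^{-v'W(xy)}=xL_y(v)+O(1)$. Consider the probability with density proportional to $e^{-v'W(xy)}$. Under it, $W(xy)$ is a sum of independent vectors with bounded variances, forming at most $p$ i.i.d. blocks, and its mean is $xw+O(1)$. So for $0<\eta'\le\eta$, the event $\Omega=\{|W(xy)/x-w|\le\eta'\}$ has tilted probability tending to one. It follows that
$$\liminf_{x\to\infty}x^{-1}\log\P(\Omega)\ge L_y(v)+v'w-\eta'|v|\ge-I(\lambda,y)-\eta'|v|.$$
On $\Omega$ we have $W(xy)\preceq(1+\varepsilon)x\lambda$, by the choice of $\eta$ and because $W_j(xy)=0$ when $y_j=0$. We conclude by letting $\eta'\to0$. $\square$
\end{enumerate}

\begin{lem}\label{start}
Consider model (\ref{lin}) under (\ref{S}), with $d$ having positive entries. Let $\mathcal S$ be a finite subset of $\Z\times\mathcal H$. If $\mathcal S$ is a singleton, or if {\bf C1} holds, there is $C$ such that, for all integers $n\ge1$,
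$$\P\big(Y_{t,j}\ge n\text{ for all }(t,j)\in\mathcal S\big)\ge e^{-Cn}.$$
\end{lem}

\paragraph{Proof of Lemma \ref{start}}
A copula may forbid two waiting times from being small together. We therefore let the components grow on well separated scales.

By stationarity, we may assume that all times in $\mathcal S$ are nonnegative. For $j\in\mathcal H$, choose $\pi(j)\in\mathcal H$ and $k(j)\geq 1$ with $\Psi_{k(j)}(j,\pi(j))>0$. Let $\psi>0$ be a lower bound for these entries and for those of $\omega$, and set $\varepsilon=\psi2^{-\max_jk(j)}$.

Number the points of $\mathcal S$ as $1,2,\ldots$, and call line $a$ the orbit of the $a$th point under $(t,j)\mapsto(t-k(j),\pi(j))$. A line contains at most one point at each time. Let $a(t,j)$ be the largest number of a line through $(t,j)$. For an integer $M\ge2$, fixed below, set
$$z_{t,j}=\big\lfloor nM^{a(t,j)}2^t\big\rfloor,$$
with $z_{t,j}=0$ if no line passes through $(t,j)$. Then $z_{t,j}\ge n$ on $\mathcal S$ and $\sum_t|z_t|\le Cn$. In particular, only finitely many $z_t$ are nonzero.

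Suppose that $Y_s\succeq z_s$ for all $s<t$, and let $(t,j)$ lie on a line. Since $a(t-k(j),\pi(j))\ge a(t,j)$,
$$\lambda_{t,j}\ge\psi(1+z_{t-k(j),\pi(j)})\ge\varepsilon z_{t,j}.$$
The probability in the lemma is therefore at least $\prod_t\P(N_{\varepsilon z_t}\succeq z_t)$. It suffices to bound each factor below by $\beta^{|z_t|}$, for a fixed $\beta>0$.

If $\mathcal S$ is a singleton, $z_t$ has at most one nonzero entry, and we take $M=2$ and $\beta=1-e^{-\varepsilon}$. Under {\bf C1}, choose $K$ so that
$$\beta=\min_j\P(\tau_{1,j}\le\varepsilon/2,\ |\tau_1|_\infty\le K)>0,$$
and take $M\ge2K/\varepsilon$. The nonzero entries of $z_t$ have distinct numbers $a(t,j)$, and $\lfloor Mw\rfloor\ge M\lfloor w\rfloor$. These entries can thus be listed as $n_1<n_2<\cdots$, in coordinates $j_1,j_2,\ldots$, with $n_i\ge Mn_{i-1}$ and $n_0=0$. For $n_{i-1}<\ell\le n_i$, we require that $\tau_{\ell,j_i}\le\varepsilon/2$ and $|\tau_\ell|_\infty\le K$. Together, these requirements have probability at least $\beta^{|z_t|}$. They imply
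$$\sum_{\ell\le n_i}\tau_{\ell,j_i}\le Kn_{i-1}+\varepsilon n_i/2\le\varepsilon n_i$$
for each $i$, that is, $N_{\varepsilon z_t}\succeq z_t$. $\square$

\medskip
The next statement is a shadowing property, in the sense of dynamical systems.

\begin{lem}\label{shadow}
Under (\ref{S}), there is $C$ such that, for every $\varepsilon>0$ and every $\varepsilon$-admissible $z$, some admissible $z^*$ satisfies $\|z-z^*\|\le C\varepsilon$. In particular, $z_{t,j}\le\kappa_j+C\varepsilon$ for all $t,j$. If $z_t=0$ for $t\le-T$, one can also take $z^*_t=0$ for $t\le-T$.
\end{lem}

\paragraph{Proof of Lemma \ref{shadow}}
Let $\mathcal D=\{(t,j):(\Psi z)_{t,j}>1+\varepsilon\}$. On $\mathcal D$ we have $z_{t,j}>1$, hence $|z_{t,j}-(\Psi z)_{t,j}|\le\varepsilon$. Outside $\mathcal D$ we have $z_{t,j}\le1+2\varepsilon$.

For a bounded nonnegative sequence $w$, let $\Phi(w)$ be equal to $(\Psi w)^+$ on $\mathcal D$ and to $z$ elsewhere. By (\ref{contr}), $\Phi$ is a $\gamma$-contraction for the norm $\sup_{t,j}|w_{t,j}|/v_j$. Since $\|\Phi(z)-z\|\le\varepsilon$, its fixed point $\tilde z$ satisfies $\|\tilde z-z\|\le C\varepsilon$. On $\mathcal D$ we have $\tilde z=(\Psi\tilde z)^+$. Outside $\mathcal D$, both $\tilde z$ and $\Psi\tilde z$ are at most $1+C_1\varepsilon$, where $C_1$ depends only on the model. Thus $z^*=\tilde z/(1+C_1\varepsilon)$ is admissible.

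Shifting time shows that $z^*_{t,j}\le\kappa_j$, which is finite by Theorem \ref{LOG} (1.). Hence $\|\tilde z-z^*\|=C_1\varepsilon\|z^*\|\le C\varepsilon$. Finally, if $z_t=0$ for $t\le-T$, then $\mathcal D$ contains no point with $t\le-T$, and $z^*$ vanishes there. $\square$

\begin{lem}\label{local}
Assume {\bf C2} and let $a>0$. There is $C$ such that, for all $R\ge2$, $S\subset\{1,\ldots,p\}$, $\lambda_j\in[R^{-a},R]$ and integers $y_j\in[0,R]$,
$$\P(N_j(\lambda_j)=y_j,\ j\in S)\ge\exp(-CR\log R).$$
\end{lem}

\paragraph{Proof of Lemma \ref{local}}
The density of $\tau_1$ is at least $c_0\prod_jg(t_j)$, where $g(t)=e^{-(b+1)t}(1-e^{-t})^b$. We confine each $\tau_{\ell,j}$ with $\ell\le n=\lfloor R\rfloor+1$ to an interval, as follows.
\begin{itemize}
\item For $j\in S$ and $\ell\le y_j$, we take $[\lambda_j/(2y_j),\lambda_j/y_j]$. Since $\lambda_j/y_j\ge R^{-a-1}$, the integral of $g$ over this interval is at least $R^{-C}e^{-(b+1)\lambda_j/y_j}$.
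\item For $j\in S$ and $\ell=y_j+1$, we take $[\lambda_j+1,\lambda_j+2]$. The integral is at least $e^{-CR}$.
\item In all other cases we take $[1,2]$, and the integral is a positive constant.
\end{itemize}
These constraints imply $N_j(\lambda_j)=y_j$ for $j\in S$. Their probability is at least $c_0^n$ times the product of the integrals, which is at least $\exp(-CR\log R)$. $\square$

\end{document}
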